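# Effective Depth of Causal-StoNet: Sharp Minimax Rates for Treatment Effects with Sparse Noisy Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal-StoNet models the propensity score by a sparse deep network with Gaussian noise in its hidden layers. Its existing theory gives root-$n$ inference on the average treatment effect for $r=o(n^{3/16})$ connections. This paper determines, up to constant factors, the best accuracy attainable by any estimator. We assume ignorability, overlap, bounded outcomes and a correctly specified network class. The weight bound is a sufficiently large power of $n$, the depth exceeds an absolute constant, and the average layer may have at least $n^\epsilon$ connections. With $s\ge 3\log_2 n$ active covariates among $p$, the minimax error is

$$n^{-1/2}+\min\{1,(\mathcal D\log n+s\log p)/n\}.$$

For tanh networks, $\mathcal D$ is given by an explicit max–min formula in the layerwise noise levels $\sigma_k\in[0,1]$. It is of order $rH$ for $H$ noiseless layers, and of order $r$ when every layer has at least inverse-polynomial noise. For ReLU networks it is of order $rH$ at all these noise levels. When the outcome regressions belong to the same network class, uniform asymptotic normality with the efficient variance is possible exactly when $\mathcal D\log n+s\log p=o(\sqrt n)$.

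## 1 Introduction

Let $X\in[-1,1]^p$ be a vector of confounders, $A\in\{0,1\}$ a treatment, and $Y(0),Y(1)$ the potential outcomes. From $n$ independent copies of $(X,A,Y)$, where $Y=Y(A)$, we wish to estimate the average treatment effect (ATE) $\tau=\mathbb E[Y(1)-Y(0)]$. Write $\pi(x)=P(A=1\mid X=x)$ and $\mu_a(x)=\mathbb E[Y(a)\mid X=x]$.

**Assumption 1** (Data). $Y(0),Y(1)\in[0,1]$, the pair $(Y(0),Y(1))$ is independent of $A$ given $X$, and $\kappa\le\pi\le1-\kappa$ for a fixed $\kappa\in(0,1/4]$. The law of $X$ is arbitrary.

Fang and Liang (2024) proposed Causal-StoNet, a stochastic network in which the treatment is a visible neuron. For $r$ connections, $H$ layers, width $L$ and $s$ active covariates, their bounds involve the estimation error

$$\zeta_n^2=(rH\log n+r\log L+s\log p)/n$$

of Sun, Song and Liang (2022). Their normality theorem also requires $r=o(n^{3/16})$, and noise so small that the network behaves like a deterministic one. This leaves two questions: how far can these conditions be relaxed, and what changes when the noise is not negligible?

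Under Assumption 1 and the architectural conditions of Assumption 2 below, we give three answers.

1. **An exact rate for each noise schedule.** In a tanh network, a connection into layer $k$ contributes order $D_k\log n$ to the statistical complexity, where $D_k$ is the *effective depth* defined in (2). The resulting upper and lower bounds match without logarithmic gaps.

2. **A separation between tanh and ReLU.** Noise can remove the factor $H$ for tanh networks. For ReLU networks the rate is the same at all noise levels in $[0,1]$.

3. **The threshold for normal inference.** At fixed depth, the condition $r=o(n^{3/16})$ can be replaced by $r\log n+s\log p=o(\sqrt n)$, using a different estimator. No estimator can go further.

**Related Works.** Farrell, Liang and Misra (2021) gave sufficient conditions for ATE inference with deep networks. Robins et al. (2009) proved lower bounds over Hölder classes, and Cai and Guo (2017) proved lower bounds for inference in sparse linear models. Our testing arguments follow their use of mixtures.

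Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) found sharp rates for partial linear models with black-box learners. Their lower bounds use least favorable classes, such as sparse linear models, and do not identify the risk of a specified network architecture. Our estimator for unrestricted outcomes adapts the cross-sample balancing of Wang and Shah (2024) and Gu (2026). That idea is theirs.

For noiseless ReLU networks, nearly tight VC dimensions and covering numbers are due to Bartlett et al. (2019) and Ou and Bölcskei (2024). Koiran and Sontag (1997) proved VC lower bounds for sigmoidal networks with unrestricted weights. Maass and Orponen (1998) showed that noise limits analog memory, and Fathollah Pour and Ashtiani (2022) used total variation to bound covering numbers of noisy networks from above.

We borrow that total variation argument, the bit extraction method of Bartlett et al., and the storage of permutations in threshold weights from Maass (1994). One second-moment calculation is the one used for rank-one tensors by Montanari, Reichman and Zeitouni (2015). To our knowledge, the layerwise formula, the noise-tolerant construction attaining it, and the resulting minimax rates are new.

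## 2 A Brief Review of the Stochastic Network Model

Let $\psi$ be tanh or ReLU, applied coordinatewise. The part of a Causal-StoNet below the treatment neuron is

$$Z_1=b_1+W_1x+\sigma_1e_1,\qquad Z_k=b_k+W_k\psi(Z_{k-1})+\sigma_ke_k,\quad 2\le k\le H,$$

where the $e_k$ are independent standard Gaussian vectors. Given $x$, the visible neuron in layer $H+1$ fires with probability

$$g(x)=\mathbb E\big[\operatorname{expit}\{b_{H+1}+W_{H+1}\psi(Z_H)\}\big].\tag{1}$$

Setting all $\sigma_k=0$ gives an ordinary deep network.

Let $\mathcal F_n$ be the class of functions (1) whose networks have width at most $L$, read at most $s$ covariates, and have at most $r$ nonzero weights and biases, each bounded in absolute value by $n^\beta$. The numbers $r,H,L,s,p,\sigma_1,\dots,\sigma_H$ are known and may depend on $n$.

**Assumption 2** (Architecture). For fixed $\epsilon>0$ and $\beta\ge15$, and a sufficiently large absolute constant $H_0$,

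$$H\ge H_0,\quad n^\epsilon\le r/H\le L^2,\quad r,L\le n,\quad 3\log_2n\le s\le\min(L,r,p),\quad 0\le\sigma_k\le1.$$

The inequality $r/H\le L^2$ says that the connections fit into the network. The inequality $r/H\ge n^\epsilon$ excludes very thin networks.

Let $V_\tau$ be the variance of the augmented inverse probability weighting (AIPW) score

$$\varphi=\mu_1-\mu_0+\frac{A(Y-\mu_1)}{\pi}-\frac{(1-A)(Y-\mu_0)}{1-\pi}.$$

We study two models:

- $\mathcal P_n$ consists of the laws satisfying Assumption 1 with $\pi\in\mathcal F_n$. The outcome regressions are unrestricted.
- $\mathcal Q_n\subset\mathcal P_n$ also requires $\mu_0,\mu_1\in\mathcal F_n$ and $V_\tau\ge1/2$.

Throughout, $n$ is sufficiently large, $\|\cdot\|$ is the $L^2(P_X)$ norm, and constants depend only on $\epsilon,\beta,\kappa$.

## 3 The Limits of Causal-StoNet

### 3.1 The Effective Depth

Put $\sigma_{H+1}=1$ and $\log(1/0)=\infty$. Define the effective depth of layer $k$ by

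$$D_k=1+\min_{k\le j\le H+1}\Big\{j-k+\frac{\log(1/\sigma_j)}{\log n}\Big\}.\tag{2}$$

Each layer can magnify a change in a weight by a power of $n$. To affect the output, that change must remain visible against the noise in every later layer. Formula (2) records the most restrictive of these layers.

Set

$$\mathcal D=\begin{cases}\displaystyle\max\Big\{\sum_{k=1}^Hr_kD_k:\ 0\le r_k\le L^2,\ \sum_{k=1}^Hr_k\le r\Big\},&\psi=\tanh,\\[2mm] rH,&\psi=\mathrm{ReLU},\end{cases}\tag{3}$$

and

$$K_n=\mathcal D\log n+s\log p .$$

Taking $r_k=r/H$ shows that $\mathcal D\ge r$.

**Theorem 1.** Suppose Assumption 2 holds, and let $\mathcal M_n$ be either $\mathcal P_n$ or $\mathcal Q_n$.

(a) (Propensity score)
$$\inf_{\hat\pi}\sup_{\mathcal M_n}\mathbb E\|\hat\pi-\pi\|^2\asymp\min(1,K_n/n).$$

(b) (Treatment effect)
$$\inf_{\hat\tau}\sup_{\mathcal M_n}\mathbb E|\hat\tau-\tau|\asymp n^{-1/2}+\min(1,K_n/n).$$

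The lower bounds hold even if $X$ is known to be uniform on $[-1,1]^p$.

Since the two models have the same rate, allowing an arbitrarily complicated outcome model costs only a constant factor.

**Theorem 2.** Suppose Assumption 2 holds.

(a) (Uniformly valid inference) If $K_n=o(\sqrt n)$, there are estimators $\hat\tau,\hat V$ such that, uniformly over $\mathcal Q_n$,
$$\sqrt{n/V_\tau}\,(\hat\tau-\tau)\xrightarrow{d}N(0,1),\qquad \hat V-V_\tau\xrightarrow{p}0.$$

(b) (Necessity) If $K_n/\sqrt n\not\to0$, no estimator has this normal limit uniformly over $\mathcal Q_n$.

(c) (Interval length) Fix $\alpha<1/2$. Every interval with coverage at least $1-\alpha$ over $\mathcal Q_n$ has expected length at least $c(1-2\alpha-o(1))\min(1,K_n/n)$ at some law in $\mathcal Q_n$ with $\pi\equiv1/2$.

The proofs are given in the appendix.

### 3.2 Estimators Attaining the Rates

Lemma A1 provides a $1/n$-net $\mathcal N$ of $\mathcal F_n$ in the supremum norm, with $\log|\mathcal N|\le CK_n$. When its elements are used as propensity scores, we truncate them to $[\kappa,1-\kappa]$.

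For Theorem 2(a), we fit $\pi,\mu_0,\mu_1$ by least squares over $\mathcal N$ and use the two-fold cross-fitted AIPW estimator (Chernozhukov et al., 2018). We take $\hat V$ to be the sample variance of the fitted scores.

For Theorem 1, split the data into three nearly equal folds, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. We estimate $\mathbb EY(1)$ in three steps.

(a) (Fitting) Fit $\hat\pi$ by least squares over $\mathcal N$ on the first fold. Put $h_g=g/\hat\pi-1$.

(b) (Balancing) Assign numbers $m_i\in[0,1]$ to the observations of the third fold. Let $\hat m$ be the least-norm minimizer of the convex function
$$J(m)=\max_{g\in\mathcal N}\Big\{\big|\mathbb P_3[mh_g]-\mathbb P_2[AYh_g/\hat\pi]\big|-\mathbb P_3[h_g^2]\Big\}.$$

(c) (Averaging) Return $\mathbb P_3[\hat m+A(Y-\hat m)/\hat\pi]$.

We treat $\mathbb EY(0)$ in the same way, with $1-A$, $1-\hat\pi$ and $1-g$, and truncate the difference to $[-1,1]$.

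## 4 Examples

For tanh, (3) gives $rH^{-1}\sum_{k\le H}D_k\le\mathcal D\le r\max_kD_k$. These inequalities yield the tanh rows of the following table.

| Activation and noise | Order of $\mathcal D\log n$ |
|---|---|
| tanh, no noise | $rH\log n$ |
| tanh, $\sigma_k\le L^{-(H-k)}$ | $rH\log n$ |
| tanh, all $\sigma_k=\sigma$ | $r\min\{H\log n,\log(n/\sigma)\}$ |
| tanh, unit noise in every $G$-th layer and none elsewhere, $G\le H$ | $rG\log n$ |
| tanh, all $\sigma_k\ge n^{-C}$ | $r\log n$ |
| ReLU, any $\sigma_k\in[0,1]$ | $rH\log n$ |

The second row uses $L\ge n^{\epsilon/2}$. For layers of equal width, it contains the noise schedules allowed by Fang and Liang (2024). In that regime $K_n/n\asymp\zeta_n^2$. Thus their estimation term cannot be improved for the propensity score, and no debiasing method can remove it from the ATE.

As a concrete case, take $r\asymp n^{0.45}$, $H\asymp n^{0.3}$, $s=L\asymp n^{0.1}$ and $p=n^2$. With tanh and $\sigma_k=n^{-100}$, root-$n$ normal inference is possible over $\mathcal Q_n$. Setting this tiny noise to zero raises the minimax error to $n^{-1/4}\log n$. So does replacing tanh by ReLU.

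## 5 Conclusion

Under Assumptions 1 and 2, the quantity $K_n$ determines the accuracy of propensity estimation, the accuracy of ATE estimation, and the range of uniform normal inference.

The results concern correctly specified models, and the estimators are not computationally efficient. Ignorability is assumed, so hidden noise that confounds treatment and outcome is excluded. Very thin networks and small weight bounds remain open.

## References

- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- Fang, Y. and Liang, F. (2024). Causal-StoNet: causal inference for high-dimensional complex data. *ICLR*.
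- Farrell, M., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. *Econometrica* 89.
- Fathollah Pour, A. and Ashtiani, H. (2022). Benefits of additive noise in composing classes with bounded capacity. *NeurIPS*.
- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- Koiran, P. and Sontag, E. (1997). Neural networks with quadratic VC dimension. *J. Comput. Syst. Sci.* 54.
- Maass, W. (1994). Neural nets with superlinear VC-dimension. *Neural Comput.* 6.
- Maass, W. and Orponen, P. (1998). On the effect of analog noise in discrete-time analog computations. *Neural Comput.* 10.
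- Montanari, A., Reichman, D. and Zeitouni, O. (2015). On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. *NeurIPS*.
- Ou, W. and Bölcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Sun, Y., Song, Q. and Liang, F. (2022). Consistent sparse deep learning: theory and computation. *JASA* 117.
- Wang, Y. and Shah, R. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.* 52.

## A Appendix

### A.1 Entropy of Noisy Networks

**Lemma A1.** The class $\mathcal F_n$ has a $1/n$-net in the supremum norm with log-cardinality at most $CK_n$.

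*Proof.* Let $\psi=\tanh$. Consider two networks that differ only in layer $k$, by at most $\eta$ in each parameter. Fix $j$ with $k\le j\le H$, and give both networks the same noise below layer $j$.

Inputs and activations are bounded by one, and $\psi$ is 1-Lipschitz. Hence the two conditional means of $Z_j$ differ by at most $\eta(L+1)(Ln^\beta)^{j-k}$ in each coordinate. If $\sigma_j>0$, the total variation distance between the two laws of $Z_j$ is therefore at most
$$\eta\sqrt L\,(L+1)(Ln^\beta)^{j-k}/\sigma_j.$$

Both outputs (1) are expectations of the same $[0,1]$-valued function of $Z_j$, so this also bounds their difference. For $j=H+1$ the same bound on the outputs holds because expit is Lipschitz. Taking the minimizing $j$ in (2) gives
$$\|g-g'\|_\infty\le\eta\,n^{(\beta+1)D_k}.$$

Round the parameters of layer $k$ toward zero on a grid of mesh $n^{-(\beta+1)D_k-2}$. Doing this one layer at a time changes $g$ by at most $(H+1)n^{-2}\le1/n$.

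There are at most $p^sn^{Cr}$ choices of covariates and nonzero positions. Each layer has at most $2L^2$ nonzero parameters, and $D_{H+1}=1$. For each choice, the number of rounded networks therefore has logarithm at most $C(2\mathcal D+r)\log n$. Since $r\le\mathcal D$, the claim follows.

For ReLU, induction gives $\mathbb E\|\psi(Z_k)\|_\infty\le n^{(\beta+2)k}$. Using the same noise in all layers gives $\|g-g'\|_\infty\le\eta n^{CH}$. The same count then yields $C(rH\log n+s\log p)$. ∎

### A.2 A Network That Attains the Entropy Bound

Let $\operatorname{clip}(z)=\max(-1,\min(1,z))$. We say that a unit *robustly computes* a sign-valued function $f(\operatorname{sign}x)$ if its output is within $n^{-2}$ of that value whenever both of the following hold:

- every covariate read by the network has $|x_i|\ge n^{-3}$;
- the noise in each layer $k$ is replaced by arbitrary numbers of absolute value at most $n\sigma_k$.

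**Lemma A2.** Let $\psi$ be tanh or clip, and define $\mathcal D$ by the first line of (3). There is $c>0$ such that the following holds whenever $2^m\le c\,\mathcal D\log n$. Every $S:\{\pm1\}^m\to\{\pm1\}$ is robustly computed in layer $H-2$ by a network with $m$ inputs, width at most $L/100$, and at most $r/100$ nonzero parameters, each bounded by $n^5$.

*Proof.* We store the values of $S$ in tables spread over the layers, and use the signs of the inputs as an address.

**Step 1: gates.** We read a unit with output $y$ as the bit $(1+y)/2$. To implement a gate $1\{\lambda>0\}$, with $\lambda$ affine in the preceding layer, we use the preactivation $n^2\lambda$. If $|\lambda|\ge1/8$, the output is within $\eta=e^{-n^2/10}$ of the correct sign under every allowed perturbation.

All forms $\lambda$ below have coefficients and fan-in at most $n$, so their parameters are bounded by $n^5$. Errors of size $\eta$ in the input bits change $\lambda$ by at most $n^2\eta$. Thus errors do not accumulate in a circuit whose gates have margin $1/4$. In particular, we can copy bits and form conjunctions and disjunctions. The first layer obtains the address bits from the units $\psi(n^5x_i)$.

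**Step 2: allocating the tables.** Divide layers $2,\dots,H-2$ into consecutive blocks of $h_0$ layers, where $h_0$ is an absolute constant large enough for Steps 3–5. Leftover layers only copy the answer. Let $k_t$ be the first layer of block $t\ge1$.

Map each layer $k$ to the first block starting at or after $k$, or to the last block if there is none. Each block receives $O(1)$ layers. By (2),
$$D_k\le D_{k'}+k'-k\quad(k\le k'),\qquad 1\le D_k\le H+2-k.$$
Hence $D_k\le CD_{k_t}$ whenever $k$ is mapped to $t$.

Put $N=\min(L^2,r)\ge n^\epsilon$. The maximum in (3) is at most $N$ times the sum of the $\lceil r/N\rceil$ largest values $D_k$. So there is a set $\mathcal T$ of at most $2r/N$ blocks such that
$$N\sum_{t\in\mathcal T}D_{k_t}\gtrsim\mathcal D.\tag{A1}$$

After discarding at most half of this sum, we are in one of two cases.

- *Digital case:* $D_{k_t}<4h_0$ for all $t\in\mathcal T$. Set $T_t=1$.
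- *Analog case:* $D_{k_t}\ge4h_0$ for all $t\in\mathcal T$. Let $T_t$ be the largest power of two not exceeding $D_{k_t}/(4h_0)$.

Let $\ell$ and $w$ be the largest powers of two not exceeding $c_1\sqrt N$ and $(\epsilon/4)\log_2n$, respectively, where $c_1$ is a small constant. Put $q=2^w$, so that $q\le n^{\epsilon/4}\le\ell$.

Block $t\in\mathcal T$ will hold an $\ell\times\ell$ table of words. Each word has $T_t$ digits in $\{0,\dots,q-1\}$. The table thus holds $\ell^2T_tw$ bits, and by (A1) the total is at least a constant times $\mathcal D\log n$.

Let $2^{m'}$ be the largest power of two not exceeding this total. The table sizes are powers of two. In decreasing order, an initial segment of them therefore sums to exactly $2^{m'}$ and partitions $\{0,\dots,2^{m'}-1\}$ into dyadic intervals. Keep only those tables.

An $m'$-bit address now consists of a prefix identifying a table $t$, followed by four binary fields: a row $i$, a column $v$, a digit position $u\in\{0,\dots,T_t-1\}$, and a bit position $o$. Fill the tables with the corresponding values of $S$. If $m<m'$, the extra address bits are held constant.

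**Step 3: control and readout.** We carry through the network the address, a binary integer $t^*$, and an answer bit. The last two start at zero. In block $t$ we do the following.

- If the address points to table $t$, set $t^*=t+u$.
- If the block has a table, compute its row and column indicators $R_i$ and $C_v$. All of them are zero when the address points elsewhere.
- For each bit position $o$, compute the indicator $E_o$ that $t^*=t$ and the address requests position $o$.

Binary addition and comparison have constant-depth circuits of size polynomial in the number of bits, which is $O(\log n)$. These operations therefore take constantly many layers and $(\log n)^{O(1)}$ parameters, plus $O(\ell\log n)$ when there is a table.

Each block that may be read will contain units $G_1,\dots,G_{q-1}$. We say that it *displays* the digit $d$ if $G_a=1\{d\ge a\}$ for all $a$. Bit $o$ of $d$ is then a linear form $B_o$ in the $G_a$, with coefficients in $\{0,\pm1\}$. Update the answer bit by taking its disjunction with the gates
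$$1\{B_o-\tfrac12-2q(1-E_o)>0\}.$$

When $E_o=0$, this gate is zero for arbitrary values $G_a\in[0,1]$. It therefore suffices to make block $t+u$ display the requested digit. What the other blocks display is irrelevant.

**Step 4: digital tables.** Let $d(i,v)$ be the stored digit. For each row $i$, choose a permutation $\rho_i$ of $\{1,\dots,\ell\}$ such that $d(i,\rho_i(j))$ is nondecreasing in $j$. For each $j$, let $M_j$ be the difference of the two gates
$$1\Big\{\sum_iR_i\rho_i(j)-\sum_vvC_v\pm\tfrac12>0\Big\}.$$
When entry $(i,v)$ is requested, $M_j=1\{\rho_i(j)=v\}$.

Put $\theta_{ia}=\#\{v:d(i,v)<a\}$. The gates
$$G_a=1\Big\{\sum_jjM_j-\sum_iR_i\theta_{ia}-\tfrac12>0\Big\}$$
then display $d(i,v)$. This uses width $O(\ell)$ and $O(\ell^2)$ parameters, and it is robust by Step 1.

**Step 5: analog tables.** We first describe the ideal computation, in which there is no noise and all gates and saturated units are exact.

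A register $z$ runs through all blocks. Where no other operation is specified, it is passed on by $z\mapsto\psi(2z)$. Let $I=[0,1/2]$. Since $\psi(1)\ge1/2$, the image of $I$ under this map contains $I$.

Each word is stored as one number $\omega_{iv}\in[0,1]$. A block with a table has the $\ell+1$ units
$$\psi\Big(\sum_i\omega_{iv}R_i+n^2(1-C_v)\Big)\quad(1\le v\le\ell),\qquad \psi\Big(2z+n^2\sum_vC_v\Big).$$
All but one of them are saturated at $1$. Their sum minus $\ell$ equals $\psi(\omega_{iv})$ if entry $(i,v)$ of this table is requested, and $\psi(2z)$ otherwise. The next register value is $\psi$ of twice this quantity. In particular, loading a word erases the previous contents of the register.

Every block then extracts one digit. Put
$$z_d=\frac{d+1/2}{2q},\qquad I_d=\Big[z_d,\ z_d+\frac1{8q}\Big]\subset I.$$
If $z\in I_d$, the gates $G_a=1\{2qz-a>0\}$ display $d$ with margin at least $1/4$. We compute $\psi(z)$ in the same layer. In the next layer we replace the register by
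$$\psi\big(16q\{\psi(z)-\psi(z_d)\}\big).\tag{A2}$$
This is a single unit, because $\psi(z_d)$ is affine in $G_1,\dots,G_{q-1}$ by telescoping. Since $\psi'\ge1/2$ on $I$, the image of $I_d$ under (A2) contains $[0,\psi(1)]\supset I$.

Now fix a word $(d_0,\dots,d_{T_t-1})$. Choose a point of $I_{d_{T_t-1}}$. Pull it back through the passing maps within $I$, then through (A2) into $I_{d_{T_t-2}}$, and continue in this way. The image inclusions above guarantee a preimage at every step. We arrive at some $\omega_{iv}\in[0,1]$ for which blocks $t,\dots,t+T_t-1$ display the prescribed digits. No approximation of tanh by a linear function is needed.

**Step 6: robustness of the analog tables.** Suppose the address points to table $t$, and write $D=D_{k_t}$, so that $4h_0\le D\le n$. Reading the word takes at most $h_0T_t\le D/4$ layers. They end by layer $H-2$, because $D\le H+2-k_t$.

For each of these layers $j$, (2) gives
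$$\frac{\log(1/\sigma_j)}{\log n}\ge D-1-(j-k_t)\ge D/2.$$
The perturbations there are thus at most $n^{1-D/2}$.

As long as the gates are correct, errors from gates and saturated units add at most $n^6\eta\le n^{1-D/2}$ to each register preactivation. The register's own error is multiplied by at most $16q\le n/2$ per layer. By induction, its error in the $a$-th layer from the loading of the word is at most
$$2n^{a-D/2}\le2n^{-D/4}\le2/n.$$
This changes the forms defining the $G$-gates by at most $4q/n<1/8$. These gates therefore remain correct, which closes the induction.

**Step 7: size.** The tables use $O(\ell^2|\mathcal T|)=O(c_1^2r)$ parameters. Everything else uses $O(qw)+(\log n)^{O(1)}=o(n^\epsilon)$ parameters per layer, hence $o(r)$ in total. The width is $O(\ell)+O(q)+(\log n)^{O(1)}=O(c_1L)+o(L)$. Taking $c_1$ small completes the proof. ∎

The next lemma shows why noise does not reduce the complexity of ReLU networks.

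**Lemma A3.** Take a clip network of depth $H$ and width at most $n$, with at most $n$ inputs and parameters bounded by $n^5$. Suppose it robustly computes $f$ at the noise levels $\sigma_k'=n^{1-k}$.

Then there is a ReLU network of depth $H$, with at most seven times as many parameters and three times the width, whose parameters are bounded by $n^{15}$ and which has the following property. Under perturbations bounded by $n$ in every layer, a fixed linear combination $y$ of three last-layer outputs satisfies $|y|\le1+O(n^{-7})$ for all $x$. If every covariate read has $|x_i|\ge n^{-3}$, then also $|y-f|\le2n^{-2}$.

*Proof.* Put $\Lambda=n^8$ and $U_0=1$. Add to each layer a reference unit $U_k$ with unperturbed preactivation $\Lambda U_{k-1}$. Summing a geometric series gives $U_k=\Lambda^k(1+O(n^{-7}))$, uniformly in $k$.

We represent each output of the clip network by a multiple $\tilde y$, starting from $\tilde y=x$. Replace a unit of layer $k$ with weights $a$ and bias $b$ by two ReLU units $V^\pm$, with unperturbed preactivations
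$$\Lambda\{a^\top\tilde y+(b\pm1)U_{k-1}\}.$$
Its new representative is the linear combination $\tilde y_{\rm new}=V^+-V^--U_k$.

Since $\operatorname{clip}(z)=(z+1)_+-(z-1)_+-1$, homogeneity gives
$$\Big|\frac{\tilde y_{\rm new}}{U_k}-\operatorname{clip}\Big(a^\top\frac{\tilde y}{U_{k-1}}+b\Big)\Big|\le\frac{4n}{U_k}.$$
In the normalized network, these errors perturb the preactivations of layer $k+1$ by at most $4n^7/U_k\le n\sigma'_{k+1}$. This is allowed by robustness.

Finally, take $y=\Lambda^{-H}\tilde y$ for the output unit. The construction uses four parameters per original weight, two per unit and one per layer. Each is at most $n^8(n^6+n^5+1)\le n^{15}$. ∎

### A.3 Indistinguishable Treatment Effects

For $0\le\Delta\le1/8$, let $P_\Delta$ have uniform $X$, $\pi=1/2$, and Bernoulli outcomes with $\mu_1=(1+\Delta)/2$ and $\mu_0=(1-\Delta)/2$. Then $\tau=\Delta$ and $V_\tau=1-\Delta^2$, so $P_\Delta\in\mathcal Q_n$.

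**Lemma A4.** There are $\delta^2\asymp\min(1,K_n/n)$, with $\delta^2\le1/8$, and a random law $Q\in\mathcal Q_n$ with the following properties. Every realization of $Q$ has uniform $X$, $\tau=0$ and $\|\pi-1/2\|\ge\delta/4$. Moreover,
$$\mathrm{TV}\big(\mathbb E\,Q^{\otimes n},\,P_{\delta^2}^{\otimes n}\big)\to0.$$

*Proof.* **Reduction.** Suppose a random sign-valued function $f$ is robustly computed within the network budget, through Lemma A3 in the ReLU case. Call the computed value $y$. Give the visible neuron the logit $2\operatorname{artanh}(\delta)\,y$, and let $g_f\in\mathcal F_n$ be the function (1).

Some Gaussian coordinate exceeds $n$ in absolute value with probability at most $2n^2e^{-n^2/2}$. Some covariate that is read has $|X_i|<n^{-3}$ with probability at most $n^{-2}$. Hence, for $\delta^2\le1/8$,
$$\tfrac14\le g_f\le\tfrac34,\qquad \mathbb E_X\Big|g_f-\frac{1+\delta f}2\Big|=O(n^{-2}).$$

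Under $Q$, let $A,Y(0),Y(1)$ be independent Bernoulli$(g_f(X))$ variables given $X$. Then $\tau=0$ and $V_\tau=1$, so $Q\in\mathcal Q_n$. Also $\|\pi-1/2\|\ge\delta/2-O(1/n)\ge\delta/4$ for the values of $\delta$ chosen below.

Replacing $g_f$ by $(1+\delta f)/2$ changes the law of the sample by $O(1/n)$ in total variation, so we make this replacement. Put $\tilde A=2A-1$ and $\tilde Y=2Y-1$. Given $X$, the probabilities under $Q$ and $P_{\delta^2}$ are
$$\tfrac14\{1+\delta f(\tilde A+\tilde Y)+\delta^2\tilde A\tilde Y\}\qquad\text{and}\qquad\tfrac14\{1+\delta^2\tilde A\tilde Y\}.$$
For an independent copy $f'$ of $f$, the chi-square divergence of the mixture therefore satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{2\delta^2}{1+\delta^2}\langle f,f'\rangle\Big)^n\le\mathbb E\exp\{2n\delta^2|\langle f,f'\rangle|\}.\tag{A3}$$
It suffices to make the right side tend to one.

**The term $\mathcal D\log n$.** Choose $M=2^m\le n$ with $M\asymp\min(n,\mathcal D\log n)$, small enough for Lemma A2. Let $S$ be a uniformly random sign table of size $M$, and put
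$$f(x)=S(a_1)S(a_2)S(a_3),$$
where $a_1,a_2,a_3$ are the sign vectors of three disjoint groups of $m$ covariates. Three copies of Lemma A2, followed by two layers of gates, compute $f$. They read $3m\le s$ covariates.

For ReLU, apply Lemma A2 to clip with $\sigma'_k=n^{1-k}$. The effective depths are then $1+\min(k-1,H+1-k)$, whose average is of order $H$. So the first line of (3) is of order $rH$, and Lemma A3 gives a ReLU network within the budget.

Take $\delta^2=M/(8n)$. We have $\langle f,f'\rangle=\rho^3$, where $\rho$ is an average of $M$ independent signs. The right side of (A3) is thus $\mathbb E\exp(M|\rho|^3/4)$.

Since $M\to\infty$, $M|\rho|^3\to0$ in probability. The sub-Gaussian bound $\mathbb E e^{tM\rho^2}\le(1-2t)^{-1/2}$, with $t=3/8$, shows that $\exp(M|\rho|^3/4)$ is bounded in $L^{3/2}$. By uniform integrability, its expectation tends to one.

**The term $s\log p$.** If $p\le n^4$, then $s\log p\le4\mathcal D\log n$ and the first construction suffices. Otherwise let $M=4^m$ be the largest power of four not exceeding a small constant times $s$.

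The signs of the first $2m$ covariates define an address $i(x)\in\{1,\dots,M\}$. Draw $j_1,\dots,j_M$ independently and uniformly from the other $p-2m\ge p/2$ indices, and put $f(x)=\operatorname{sign}x_{j_{i(x)}}$.

To compute $f$, form the $2\sqrt M$ indicators of the two halves of the address. Then take $M$ conjunctions of three bits each, and their disjunction. This needs width $O(M)$, $O(M+H)$ parameters and at most $M+2m\le s$ covariates. It is robust by Step 1 of Lemma A2, and Lemma A3 handles ReLU.

Here $M\langle f,f'\rangle$ is binomial with parameters $M$ and $1/(p-2m)$. With $\delta^2=\min\{1/8,\,M\log p/(4n)\}$, the right side of (A3) is at most $(1+2/\sqrt p)^M$, which tends to one.

Choosing the construction with the larger $\delta$ proves the lemma. ∎

### A.4 Proof of Theorem 1

**Lower bounds.** By Lemma A4, every test between $P_{\delta^2}$ and the mixture has total error probability at least $1-o(1)$. Apply this to the tests $1\{\|\hat\pi-1/2\|>\delta/8\}$ and $1\{\hat\tau<\delta^2/2\}$. Both maximal risks are then at least $c\delta^2$.

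The laws $P_0$ and $P_{n^{-1/2}}$ have treatment effects differing by $n^{-1/2}$. The chi-square divergence between their $n$-fold products is $(1+1/n)^n-1\le e-1$, so their total variation distance is less than $2/3$. This gives the term $n^{-1/2}$. All laws used belong to $\mathcal Q_n$.

**Upper bounds.** We may assume $K_n\le n$. We use the standard consequence of Bernstein's inequality for least squares over a finite class $\mathcal N$. If the responses and candidates lie in $[0,1]$, and $g_0$ is the regression function, then
$$\mathbb E\|\hat g-g_0\|^2\le C\Big\{\min_{g\in\mathcal N}\|g-g_0\|^2+\frac{1+\log|\mathcal N|}{n}\Big\}.\tag{A4}$$
Together with Lemma A1, this proves (a).

For (b), condition on the first fold and write $\mu=\mu_1$. Note that
$$\mathbb E[AYh_g/\hat\pi]=\mathbb E[\mu h_g]+\mathbb E[\mu h_gh_\pi].$$
The variables $\mu h_g$, $AYh_g/\hat\pi$ and $h_g^2$ are bounded, with second moments at most $C\|h_g\|^2$. Apply Bernstein's inequality and a union bound. With probability at least $1-Ce^{-t}$, for all $g\in\mathcal N$, each of their empirical means is within $\|h_g\|^2/8+C(K_n+t)/n$ of its expectation. On this event,
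$$J(\mu)\le\max_g\Big\{\|h_g\|\|h_\pi\|-\tfrac58\|h_g\|^2\Big\}+C\frac{K_n+t}n\le\|h_\pi\|^2+C\frac{K_n+t}n.$$
Integrating over $t$ and using (a) gives $\mathbb EJ(\mu)\le CK_n/n$.

Take $g\in\mathcal N$ within $1/n$ of $\pi$. Since $J(\hat m)\le J(\mu)$,
$$\big|\mathbb P_3[(\mu-\hat m)h_\pi]\big|\le2J(\mu)+2\mathbb P_3[h_g^2]+C/n.$$
The right side has expectation $O(K_n/n)$.

Now condition on the first two folds and the covariates of the third. This fixes $\hat m$. The estimator is then an average of independent bounded variables, with conditional mean
$$\mathbb P_3[\mu]+\mathbb P_3[(\mu-\hat m)h_\pi].$$
Its fluctuation about this mean is $O(n^{-1/2})$ in expectation, as is that of $\mathbb P_3[\mu]$ about $\mathbb EY(1)$. The control arm is handled identically, which proves (b). ∎

### A.5 Proof of Theorem 2

(a) Apply (A4) to the treatment, and to the outcomes within each arm. By overlap, each arm contains a fixed fraction of a fold except with exponentially small probability, and its covariate law is comparable to $P_X$. Hence all three fitted functions have mean squared error $O(K_n/n)$, uniformly over $\mathcal Q_n$.

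Let $\hat\varphi$ be the score fitted on one fold. For an observation in the other fold,
$$\big|\mathbb E[\hat\varphi-\varphi\mid\text{training fold}]\big|\le C\|\hat\pi-\pi\|\sum_a\|\hat\mu_a-\mu_a\|,\qquad \mathbb E(\hat\varphi-\varphi)^2\le CK_n/n.$$
It follows that
$$\mathbb E\Big|\hat\tau-\frac1n\sum_{i=1}^n\varphi_i\Big|\le C\Big(\frac{K_n}n+\frac{\sqrt{K_n}}n\Big)=o(n^{-1/2}).$$
The scores $\varphi_i$ are uniformly bounded, with mean $\tau$ and variance at least $1/2$. The Berry–Esseen theorem gives the uniform normal limit. Boundedness and mean square convergence of the fitted scores give the consistency of $\hat V$.

(b) Along a subsequence, Lemma A4 has $\sqrt n\,\delta^2\ge c>0$. Suppose the normal limit holds uniformly. Then the event $\{\hat\tau\le0\}$ has probability tending to $1/2$ under the mixture. Under $P_{\delta^2}$ its probability is at most $\Phi(-c)+o(1)$, where $\Phi$ is the standard normal distribution function. This contradicts Lemma A4.

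(c) The interval contains $0$ with probability at least $1-\alpha$ under the mixture, and hence with probability at least $1-\alpha-o(1)$ under $P_{\delta^2}$. Under that law it also contains $\delta^2$ with probability at least $1-\alpha$. Its expected length is therefore at least $(1-2\alpha-o(1))\delta^2$. ∎
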